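# Every Complex Code of Linear Distance Can Be Efficiently Decoded from a Constant Fraction of Random-Valued Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dwork, McSherry and Talwar determined how many errors linear programming corrects when the encoding matrix is Gaussian. We show that when the error values are random and complex, the only property of the matrix that efficient decoding needs is minimum distance.

Let $A$ be any complex $m\times n$ matrix generating a code of distance at least $\delta m$. We correct $\Omega(\delta^4m)$ errors at arbitrary fixed positions, with high probability, provided that their values are independent and spread out in the plane. Circular Gaussians of unknown variances qualify, as do uniform points of a polynomial-size grid. For Gaussian values, any error fraction below $1$ can be corrected once $\delta$ is close enough to $1$. Both decoders are stable under additional dense noise that is independent of the error values. They run in time polynomial in $m$ and in the logarithm of a condition number.

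A complex symbol is a pair of real ones, so we obtain reconstruction attacks on databases with two secret bits per record, using queries that the attacker did not choose. We do not settle the case of one-dimensional real errors.

## 1. INTRODUCTION

Decoding a real code and attacking a statistical database are closely related tasks. In both, one sees $Ax+e+f$, where $e$ has a few wild entries and $f$ is small, and one wants $x$. Dinur and Nissim [8] treated small noise for random queries. Candès and Tao [1] treated wild noise by linear programming. Dwork, McSherry and Talwar [10] handled both together. For Gaussian $A$ of small constant rate, they showed that LP decoding tolerates a $0.239$ fraction of adversarial errors, and any fraction below $1$ of symmetric random errors at fixed positions.

These results depend on the geometry of a random matrix, which we do not know how to certify for a given $A$. An attacker who reads published statistics must also use the queries that the curator selected. It is therefore natural to ask whether a bad matrix can make decoding computationally infeasible, although the message is determined. Over finite fields this is believed to be the typical situation, even for random errors.

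Our principal result is that over the complex numbers there are no such matrices of linear distance, for a suitable constant error rate. Write $\sigma_\delta(A)$ for the least singular value that can remain after fewer than $\delta m$ rows are deleted. It is positive exactly when the code has distance at least $\delta m$. In what follows, the error positions and $f$ are arbitrary, but are fixed before the error values are drawn.

1. For every $\delta>0$, we correct $\Omega(\delta^4m)$ errors whose values are independent and *diffuse* in the plane (Section 2.1). The output satisfies $\|\hat x-x\|\le 8\|f\|/\sigma_\delta(A)$. The number of errors does not depend on the conditioning of $A$ (Theorem 4).

2. For every $\rho<1$ there is a $\delta<1$ such that every code of distance $\delta m$ can be stably decoded from a $\rho$ fraction of independent circular Gaussian errors (Theorem 11).

3. Neither result is attainable by $\ell_1$ minimization with weights depending only on $A$. On some codes of optimal distance, it fails with probability at least $1/2$ on a constant number of Gaussian errors (Proposition 10).

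For privacy, consider a database with two secret bits per record, and queries that still determine it stably after any $\delta$ fraction of them is refused. The first result says that the curator cannot protect this database by adding huge diffuse noise to a small constant fraction of the answers, even if that set of answers is secret.

Our decoders repeatedly reweight the rows, fit by least squares, and erase rows with large residuals. The difficulty is adaptivity. Earlier erasures depend on the error values, and a malicious matrix could use this information to make the remaining errors cancel. Our first decoder prevents this by keeping the surviving errors private from the matrix: whenever an erasure is informative about another row, that row is likely to be erased too.

**Related Work.** Average-case analyses of sparse recovery, such as [11, 18], assume incoherence. Kelner et al. [14] handle matrices that become well behaved after rescaling. For worst-case values, Lin, Mirrokni and Woodruff [15] show that sparse least squares must lose a factor nearly linear in a condition number, under a form of the Small-Set Expansion Hypothesis.

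The closest positive results concern randomly located nonzeros. Chandrasekaran, Meka and Stavropoulos [2] obtain small prediction error for any design and a random support of size $k$, using about $k^4$ measurements. Diakonikolas, Park and Tzamos [7] combine Forster's transform [12] with $\ell_1$ regression, using a superlinear number of rows. If many words are corrupted at the same positions, any code can be decoded [16], but this takes as many words as there are errors. We need two real words. To our knowledge, no earlier decoder stably corrects a constant fraction of errors for every code of linear distance.

For rational $A$ and errors of very high precision, one can instead look for integer relations among the syndrome entries by lattice reduction. That route needs exponentially small noise. The content of our theorems lies in their stability and, for Theorem 4, in allowing polynomial-size alphabets.

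Several ingredients are borrowed. The reweighting follows [12] and the leverage-reducing procedure of [4]. Deleting points against a random threshold is standard in robust statistics [6]. The use of privacy to control adaptivity comes from [9], and charging privacy loss to individual items comes from [3, 13]. Lemma 2 is a sequential form of an identity for determinantal sampling [5]. Lemma 3 uses the entropy telescoping familiar from [17].

## 2. NOTATION AND PRELIMINARIES

Norms are Euclidean for vectors and spectral for matrices. Put
$$\sigma_\delta(A)=\min\{\|(Az)_{[m]\setminus S}\| : \|z\|=1,\ |S|<\delta m\}.$$
We assume that $\sigma=\sigma_\delta(A)>0$, and set $d=\lceil\delta m\rceil$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We may assume that $m$ is large in terms of all fixed parameters.

A decoder is *efficient* if its expected number of arithmetic operations is polynomial in $m$ and $\log(2\|A\|/\sigma)$. On rational inputs, our decoders keep rational states of polynomial bit length, and their random choices can be approximated to negligible error. They then take polynomial time in the usual sense.

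### 2.1 The error model

The decoder receives $A$ and $b=Ax+e+f$. The vector $f$ and a set $T\subseteq[m]$ are fixed and unknown. The entries $e_j$, $j\in T$, are independent, and the other entries of $e$ vanish. The message $x$ is arbitrary and may depend on $e$.

A complex random variable $\zeta$ is *$\kappa$-diffuse at scale $u>0$* if $|\zeta|\le u$ always, and
$$\Pr[|\zeta-z|\le tu]\le\kappa t^2\qquad\text{for all } z\in\mathbb C \text{ and } t\ge 1/m.$$
It is *$\kappa$-diffuse* if its law is a mixture of such laws, at any scales. Here are three examples.

- The uniform law on a centered disc has $\kappa=1$. So does every circular Gaussian, being a mixture of these.
- The uniform law on $\{a+ia' : a,a'\in\mathbb Z\cap[-M,M]\}$, with integer $M\ge m$, has $\kappa=5$.
- A value $\bar e\ne0$ plus a uniform point of the disc of radius $\epsilon|\bar e|$ has $\kappa=(1+1/\epsilon)^2$.

### 2.2 Weighted least squares

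A *state* is a vector $v\in[1,\infty]^m$. Row $j$ is *erased* if $v_j=\infty$, and *active* otherwise. The state defines a Hermitian matrix $\Lambda$ by
$$\|g\|_\Lambda^2=g^*\Lambda g=\min_z\sum_j |g_j-(Az)_j|^2/v_j .$$
We have $\Lambda A=0$ and $0\preceq\Lambda\preceq I$, and $\Lambda$ decreases when $v$ increases.

Let $R$ be the set of active rows and $V=\mathrm{diag}(v_j)_{j\in R}$. The matrix $\Lambda$ is supported on $R\times R$. There, $\Pi=V^{1/2}\Lambda V^{1/2}$ is the orthogonal projection onto the complement of the range of $V^{-1/2}A_R$.

Fix $p,\tau\in(0,1]$. To *balance* a state, multiply $v_j$ by $1+\tau$ as long as some active $j$ has $\Pi_{jj}<p$. We start with all active $v_j$ equal to $1$, and only erase and balance. A balancing step multiplies $\Pi_{jj}=v_j\Lambda_{jj}$ by at most $1+\tau$, and changes to other rows can only reduce it. Hence at all times
$$1<v_j<\infty\quad\Longrightarrow\quad \Pi_{jj}\le(1+\tau)p. \tag{1}$$

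**Lemma 1.** *Suppose that $s$ rows are erased and that $\beta=(d-1-s)/(m-s)>(1+\tau)^2p$. Then all active $v_j$ remain at most $G^m$, where $G=2\|A\|^2/(\tau\sigma^2)$. In particular, balancing is efficient for fixed $\tau$.*

*Proof.* Suppose not. Sort the active $v_j$ together with the number $1$. Some consecutive ratio exceeds $G$. Let $J$ be the set of rows above this gap, and choose $J'\subseteq J$ of size $\min(|J|,d-1-s)\ge\beta|J|$.

The least singular value of $A_{R\setminus J'}$ is at least $\sigma$. So every vector on $J'$ extends linearly to a vector $h$ with $A_R^*h=0$ and $\|h_{R\setminus J'}\|\le\|A\|\|h_{J'}\|/\sigma$. The vectors $V^{1/2}h$ form a $|J'|$-dimensional subspace of the range of $\Pi$. By the choice of $G$, each has at least a $1/(1+\tau)$ fraction of its squared norm on $J$. Thus $\sum_{j\in J}\Pi_{jj}\ge\beta|J|/(1+\tau)$, contradicting (1). □

At the end of decoding we remove the weights.

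**Lemma 2.** *Let a state satisfy (1) and have $s$ erased rows. Let $Z_0\ge s+(1+\tau)p(m-s)$ and $a>0$. We can efficiently find $S$ and $\hat x$ with*
$$|S|\le Z_0+a,\qquad \|(b-A\hat x)_{[m]\setminus S}\|^2\le(1+Z_0/a)\|b\|_\Lambda^2 .$$

*Proof.* Let $N$ be the initial value of $\|b\|_\Lambda^2$. If $N=0$, take $S$ to be the erased rows. Otherwise let $Z$ be the number of erased rows plus $\sum_{i\in R}(v_i-1)\Lambda_{ii}$. Initially $Z\le Z_0$.

Take a row with $1<v_j<\infty$, and let $\Lambda^1$ and $\Lambda^\infty$ result from setting $v_j$ to $1$ and to $\infty$. The Sherman–Morrison formula gives
$$\Lambda=\Lambda^1-\frac{\Lambda^1_{\cdot j}\Lambda^1_{j\cdot}}{(v_j-1)^{-1}+\Lambda^1_{jj}}=(1-t)\Lambda^1+t\Lambda^\infty,\qquad t=(v_j-1)\Lambda_{jj}\in[0,1].$$
So $Z$ is the same convex combination of its two possible new values. One of the two choices therefore does not increase $\|b\|_\Lambda^2/N+Z/a$. Make such a choice for each row in turn. Let $S$ be the final erased set, and let $\hat x$ be the least squares fit outside $S$. □

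### 2.3 The decoding procedure

A *run* has parameters $p,\tau,\omega$, a budget, and a randomized erasure rule.

1. Choose an integer uniformly from $\{0,\dots,\lceil\omega m\rceil-1\}$, and erase a uniformly random set $W$ of that size.
2. Balance. If $\|b\|_\Lambda=0$, stop.
3. Use the erasure rule to *hit* some active rows. If erasing them would take the total number of erased rows over the budget, *halt* in the present state. Otherwise erase them and return to step 2.

The decoder makes $m$ independent runs, keeps the final state with the least $\|b\|_\Lambda$, and applies Lemma 2.

Step 1 lets us turn bounds in expectation into bounds with high probability. Below, $E_j$ averages over $e_j$ alone, and $\Phi_W$ will be the failure probability of a run given $e$ and $W$.

**Lemma 3.** *Fix $\omega\in(0,1)$ and $\Gamma\ge1$. For each $W$ with $|W|<\omega m$, let $\Phi_W\in[0,1]$ and $g_{W,j}$ be functions of $e_{T\setminus W}$ satisfying*
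$$\Phi_W\le\frac18+\frac1m\sum_{j\in T\setminus W}g_{W,j},\qquad E_j\,g_{W,j}\le\frac{m}{8|T|},\qquad E_j|g_{W,j}|^{5/4}\le\Gamma .$$
*Then $\Pr_e[E_W\Phi_W>1/2]\le m^{-c}$ for large $m$, where $c=c(\omega,\Gamma)>0$.*

*Proof.* Let $\mu$ be the law of $e$. Suppose that the event has probability greater than $m^{-c}$, and let $\nu$ be $\mu$ conditioned on it. The divergence of marginals $D(J)=\mathrm{KL}(\nu_J\|\mu_J)$ is increasing in $J\subseteq[m]$ and is at most $c\ln m$.

For $R=[m]\setminus W$ and $j\in R$, put $D_j=D(R)-D(R\setminus j)$. Telescoping over the size of $W$ gives
$$E_W\sum_{j\in R}D_j\le\Delta:=c\,\omega^{-1}\ln m .$$

Fix $W$. Let $E'_j$ denote expectation under $\nu_{R\setminus j}\otimes\mu_j$, and let $\varrho_j$ be the density of $\nu_R$ with respect to this measure. Then $D_j=E'_j\psi(\varrho_j)$, where $\psi(t)=t\ln t-t+1$.

Set $M=m^{1/5}$, and let $\mathcal G$ be the event that $\varrho_j\le M$ for all $j$. For $t>M$ we have $\psi(t)\ge\frac12t\ln M$, so
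$$\eta_W:=\nu(\mathcal G^c)\le 2\sum_jD_j/\ln M.$$
For $t\le M$ we have $\psi(t)\ge(t-1)^2/2M$. Together with Pinsker's inequality, this gives
$$E'_j|1_{\mathcal G}\varrho_j-1|^5\le 2M^4D_j+\sqrt{D_j}+\eta_W .$$
Hölder's inequality now yields
$$E_\nu[1_{\mathcal G}\,g_{W,j}]\le \frac m{8|T|}+\Gamma\big(2M^4D_j+\sqrt{D_j}+\eta_W\big)^{1/5}.$$
Sum over $j$, average over $W$, and apply Jensen's inequality. With $\eta=10c/\omega$ we get
$$E_\nu E_W\Phi_W\le\eta+\frac14+\Gamma\big(2M^4\Delta/m+\sqrt{\Delta/m}+\eta\big)^{1/5}.$$
For small $c$ and large $m$ this is below $1/2$, contrary to the definition of $\nu$. □

## 3. DECODING: ANY LINEAR DISTANCE

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $\delta\in(0,1]$ and $\kappa\ge1$ there are an efficient decoder and constants $c_1,c_2>0$ such that the following holds. Let $A\in\mathbb C^{m\times n}$ have $\sigma_\delta(A)>0$. Fix $f$ and a set $T$ with $|T|\le c_0\delta^4m/\kappa$, and let the $e_j$, $j\in T$, be independent and $\kappa$-diffuse. Then, with probability at least $1-c_1m^{-c_2}$,*
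$$\|\hat x-x\|\le8\|f\|/\sigma_\delta(A).$$

We take $p=\delta/32$, $\tau=1$, $\omega=\delta/4$ and budget $\delta m/2$. Lemma 1 applies, since $\beta\ge\delta/4$.

For active rows of a balanced state, define the normalized residuals and the correlations by
$$\phi_i=\frac{(\Lambda b)_i}{\sqrt{\Lambda_{ii}}},\qquad c_{ij}=\frac{|\Lambda_{ij}|}{\sqrt{\Lambda_{ii}\Lambda_{jj}}}\le1 .$$
Since $\Lambda V\Lambda=\Lambda$ and $v_i\Lambda_{ii}\ge p$,
$$\sum_i|\phi_i|^2\le\|b\|^2_\Lambda/p,\qquad \sum_i c_{ij}^2\le1/p. \tag{2}$$

Let $F(a)=0$ for $a\le1$, let $F(a)=1$ for $a\ge2$, and let $F(1+t)=t^4/(t^4+(1-t)^4)$ for $0<t<1$. Both $F^{1/4}$ and $(1-F)^{1/4}$ are Lipschitz. Put $K=256C_0/p$, where $C_0\ge1$ is the absolute constant of Lemma 6.

**Erasure rule.** One application, called a *tick*, has three steps.

1. Draw $\theta$ so that $\theta^2$ is uniform on $[0,\max_i|\phi_i|^2]$.
2. *Flag* each active $i$ independently, with probability $F(|\phi_i|/\theta)$.
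3. Each flagged $i$ hits each active $j$ independently, with probability $\min(1,Kc_{ij}^2)$.

A flagged row always hits itself. A tick flags some row with probability at least $1/4$, so the decoder is efficient.

Here is the intuition. If an error stays hidden until the threshold is $y$ times smaller than its own size, it is responsible for about $y$ erasures. To stay hidden, its value must lie in a disc of relative radius $O(1/y)$. We show that adaptivity raises the probability of this from $y^{-2}$ to at most $O(y^{-3/2})$. The expected cost of each error is then constant.

### 3.1 Charging erasures to errors

The decoder does not know the scales of the errors. We may therefore condition on the mixture components, and assume that $e_j$ is $\kappa$-diffuse at a fixed scale $u_j$.

Fix $W$ and a number $\Theta>\|f\|+\sum_{j\in T}u_j$. Every $|\phi_i|$ is at most $\|b\|_\Lambda\le\Theta$. For the analysis we draw $\theta^2$ uniformly from $[0,\Theta^2]$, and keep ticking even when $\|b\|_\Lambda=0$. This only inserts ticks in which nothing happens.

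The *exposure* of an active row $j\in T$ in a tick is
$$X_j=w_j/\theta,\qquad\text{where } w_j=u_j\sqrt{\Lambda_{jj}}\le\Theta .$$
Given $e$ and the past,
$$\Pr[X_j\ge y]=\frac{w_j^2}{y^2\Theta^2}\qquad(y\ge1). \tag{3}$$
Let $\bar X_j$ be the supremum of $\min(X_j,m)$ over all ticks at whose start $j$ is active. Say that the run *fails* if its final state has $\|b\|_\Lambda>2\|f\|$.

**Lemma 5.** *For every $e$,*
$$\Pr[\text{fail}\mid e]\le\frac{C}{\delta^4m}\sum_{j\in T\setminus W}E[\bar X_j\mid e].$$

*Proof.* Call a tick *counted* if $\|b\|_\Lambda>2\|f\|$ at its start and no earlier tick had an exposure of $m$ or more. We have $\|b\|_\Lambda^2=b^*\Lambda(e+f)$ and $|b^*\Lambda f|\le\|b\|_\Lambda\|f\|$. So in a counted tick
$$\|b\|_\Lambda^2\le2\sum_{j\in T\cap R}w_j|\phi_j| .$$
Row $i$ is flagged with probability at most $|\phi_i|^2/\Theta^2$, and then hits at most $K/p$ rows in expectation. By (2), the expected number of hits in the tick is at most $2Kp^{-2}\sum_jw_j|\phi_j|/\Theta^2$.

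Let $\mathcal E_j$ be the event that $\theta\le|\phi_j|/2$ or $X_j\ge m$. We claim that, given the past,
$$w_j|\phi_j|/\Theta^2\le2E[\min(X_j,m)1_{\mathcal E_j}].$$
If $|\phi_j|\ge2w_j/m$, the event $\the\eta\le|\phi_j|/2$ is enough: it has probability $|\phi_j|^2/4\Theta^2$, and on it $\min(X_j,m)\ge2w_j/|\phi_j|$. Otherwise the claim follows from (3) with $y=m$.

The event $\mathcal E_j$ occurs in at most one counted tick, because it either hits $j$ or ends the counting. So the counted ticks make at most $4Kp^{-2}\sum_jE[\bar X_j\mid e]$ hits in expectation.

The residual never increases, and a failing run almost surely halts. Hence, in a failing run, either some $\bar X_j$ equals $m$ or the counted ticks make more than $\delta m/4$ hits. Apply Markov's inequality to both events. □

### 3.2 Survival of a single error

We will compare the run with a simulated run that does not know $e_j$. The simulation has to flag a row of correlation $c$ with $j$, knowing only an approximation $a'$ to the argument of $F$. It does so with probability $q(a',c)$, defined as follows. If $Kc^2\ge1$ or $a'\le3/4$, then $q(a',c)=0$. Otherwise $q(a',c)$ is the point of $[c^4,1-c^4]$ nearest to $F(a')$.

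**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that the following holds for all $K\ge64$. Let $c\in[0,1]$ and $|a-a'|\le2c$. Write $F=F(a)$, $q=q(a',c)$ and $h=\min(1,Kc^2)$. Then*
$$\frac{(1-h)F^4}{q^3}+\frac{(1-F)^4}{(1-q)^3}\le1-\frac{hF}4+\frac{C_0c^2}{K}\,1[a\ge1/2].$$
*Any fraction here with zero denominator has zero numerator, and is read as $0$.*

*Proof.* If $Kc^2\ge1$, the left side is $(1-F)^4\le1-F$. So assume that $Kc^2<1$, whence $|a-a'|\le1/4$. If $a'\le3/4$, then $F=q=0$ and the left side is $1$. It is also $1$ if $c=0$.

In the remaining case $a\ge1/2$. The Lipschitz properties of $F$ give
$$|F^{1/4}-q^{1/4}|\le Cc,\qquad |(1-F)^{1/4}-(1-q)^{1/4}|\le Cc.$$
Both $q$ and $1-q$ are at least $c^4$. Hence the ratios $F/q$ and $(1-F)/(1-q)$ are bounded, and $|F-q|\le Cc\min(q,1-q)^{3/4}$.

For bounded $t\ge0$ and any $h\in[0,1]$,
$$(1-h)t^4\le1+4(t-1)-ht/2+C(t-1)^2 .$$
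This follows from Taylor's theorem and the fact that $t/2\le t^4$ for $t\ge4/5$. Apply it to the first ratio, and apply it with $h=0$ to the second. Averaging with weights $q$ and $1-q$ bounds the left side of the lemma by
$$1-\frac{hF}2+C\frac{(F-q)^2}{q(1-q)}\le1-\frac{hF}2+Cc^2\sqrt F+Cc^4 .$$
Finally, $Cc^2\sqrt F\le hF/4+C^2c^2/K$ and $c^4\le c^2/K$. □

For the rest of this subsection, fix $j\in T\setminus W$ and the values of all the other errors. Write $e_j=u_j\xi$, $X=X_j$ and $c_i=c_{ij}$.

**Lemma 7.** *For $1\le y\le m$, the probability that there is a first tick with $X\ge y$, and that it does not hit $j$, is at most $3\kappa y^{-3/2}$.*

*Proof.* Assume $y>1$. The *transcript* lists the thresholds, flags and hits, until $j$ is hit or the run halts. It determines all the states. Let $P_\xi$ be its law for a given $\xi$. In any state, $\phi_i$ is an affine function of $\xi$, and
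$$|\phi_i(\xi)-\phi_i(\xi')|/\theta=c_iX|\xi-\xi'|,\qquad \phi_j(\xi)/\theta=X(\xi-z), \tag{4}$$
where $z$ depends only on the state.

Define a law $Q$ on transcripts, without reference to $\xi$, as follows. Maintain a guess $\tilde\xi$ and a record $Y$, initially $0$ and $1$. In each tick, draw $\theta$ as usual. If $X>Y$, replace $(\tilde\xi,Y)$ by $(z,X)$. Then flag each $i$ with probability $q(|\phi_i(\tilde\xi)|/\theta,c_i)$, and generate hits as usual.

Fix $\xi$. Let $L_t$ be the density, with respect to $Q$, of the first $t$ ticks of $P_\xi$ restricted to the event that $j$ has not been hit. We show inductively that it exists and that $L_t^4$ is a $Q$-supermartingale.

Initially $|\xi-\tilde\xi|\le2/Y$. If a new record destroys this inequality, then by (4) the true run surely flags $j$, and $L_t=0$. Otherwise $X|\xi-\tilde\xi|\le2$, so Lemma 6 applies to every row. Its last sentence gives the existence of $L_t$. Put
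$$\ell(s)=\sum_{i:\,|\phi_i(\xi)|\ge s}c_i^2\le1/p .$$
Given $\theta$, the rows act independently. Multiplying the bounds of Lemma 6 gives
$$E_Q\big[L_t^4/L_{t-1}^4\,\big|\,\text{past},\theta\big]\le\exp\Big(\frac{C_0}K\ell(\theta/2)-\frac14\ell(2\theta)\Big)\le1+\frac{2C_0}K\ell(\theta/2)-\frac p8\ell(2\theta). \tag{5}$$
The last step uses $e^{a-a'}\le(e^a-1)+e^{-a'}$ for $a,a'\ge0$, together with $C_0\ell/K\le1$ and $p\ell\le1$.

Let $B=\sum_ic_i^2|\phi_i(\xi)|^2/\Theta^2$. Averaging over $\theta$, we have $E\ell(\theta/2)\le4B$ and $E\ell(2\theta)=B/4$. Since $K=256C_0/p$, the right side of (5) has mean at most $1$. This proves the supermartingale property.

Let $t^*$ be the first tick with $X\ge y$. It sets a record, so $L_{t^*}=0$ unless $|\xi-\tilde\xi_{t^*}|\le2/y$. By optional stopping and Hölder's inequality, the probability in question, given $\xi$, is
$$E_Q[L_{t^*};\,t^*<\infty]\le Q\big[t^*<\infty,\ |\xi-\tilde\xi_{t^*}|\le2/y\big]^{3/4}.$$
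Now average over $\xi$. The law $Q$ does not depend on $\xi$, so Jensen's inequality and diffuseness give the bound $(4\kappa/y^2)^{3/4}$. □

**Corollary 8.** *For any values of the other errors, $E\bar X_j^{5/4}\le C\kappa$.*

*Proof.* Let $t_i$ be the first tick with $X\ge2^i$, and let $2^I\le m$. If $t_I$ exists, let $i\ge0$ be the least index with $t_i=t_I$.

If $i\ge1$, then $j$ survived tick $t_{i-1}$. By Lemma 7, this has probability at most $C\kappa2^{-3i/2}$. By (3), the next tick with $X\ge2^i$ has $X\ge2^I$ with conditional probability at most $4^{i-I}$. The same bound covers $i=0$. Therefore
$$\Pr[t_I\text{ exists}]\le C\kappa\sum_{i\le I}2^{-3i/2}4^{i-I}\le C\kappa2^{-3I/2},$$
and the moment bound follows. □

### 3.3 Putting it together

*Proof of Theorem 4.* Apply Lemma 3 with $g_{W,j}=C\delta^{-4}E[\bar X_j\mid e]$. Its hypotheses follow from Lemma 5, Corollary 8 and Jensen's inequality, provided $c_0$ is small enough. So, except with probability $m^{-c}+2^{-m}$, some run ends with $\|b\|_\Lambda\le2\|f\|$.

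Use Lemma 2 with $Z_0=9\delta m/16$ and $a=\delta m/16$. It gives $|S|\le5\delta m/8$ and a residual of norm at most $\sqrt{40}\|f\|\le7\|f\|$ outside $S$. Outside $S\cup T$, the vector $A(\hat x-x)$ therefore has norm at most $8\|f\|$. Since $|S\cup T|<\delta m$, the theorem follows. □

### 3.4 Lower bounds for privacy

Suppose that each of $n$ records has two secret bits. For each row of a real query matrix $A$, the curator publishes a noisy weighted sum of each attribute.

**Corollary 9 (Blatant non-privacy for arbitrary queries).** *Let $\sigma_\delta(A)>0$. Suppose that the curator adds independent $\kappa$-diffuse pairs to at most $c_0\delta^4m/\kappa$ of the answer pairs. Suppose that it also adds noise of magnitude at most $\alpha$ to every pair, and that the positions and this small noise are chosen before the diffuse values are drawn. Then an efficient attacker recovers all but $256\alpha^2m/\sigma_\delta(A)^2$ records, with probability at least $1-c_1m^{-c_2}$.*

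*Proof.* Treat the two bits as the real and imaginary parts of an entry of $x$, and round $\hat x$. Each wrong record contributes at least $1/4$ to $\|\hat x-x\|^2$. □

### 3.5 Weighted $\ell_1$ decoding fails

**Proposition 10.** *For every $r\ge2$ and $m=rn$, there is a real matrix $A$ of distance $m-n+1$ with the following property. For any nonnegative weights $\lambda_i$, not all zero, there are $r$ positions at which independent circular Gaussian errors prevent $x$ from minimizing $\sum_i\lambda_i|b_i-(Az)_i|$, with probability at least $1/2$. Here $f=0$.*

*Proof.* Start from the matrix that repeats each coordinate $r$ times. Perturb its entries by at most $1/(10m)$, so that all $n\times n$ minors are nonzero. Let $T$ be the block of $r$ rows containing the largest weight $\lambda$.

By symmetry, $|\sum_{i\in T}\lambda_ie_i/|e_i||\ge\lambda$ with probability at least $1/2$. Move the corresponding coordinate of $x$ in the direction of this sum. The objective has directional derivative at most $-\lambda+\lambda/10<0$. □

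## 4. DECODING: DISTANCE NEAR ONE

We now obtain, for complex Gaussian errors and every code of sufficiently large distance, the error rates that [10, Theorem 11] obtains for random matrices.

**Theorem 11.** *For every $\rho\in(0,1)$ there are $\delta<1$, constants $c_3,c_4,c_5>0$ and an efficient decoder such that the following holds. Let $A\in\mathbb C^{m\times n}$ have $\sigma_\delta(A)>0$. Fix $f$ and a set $T$ with $|T|\le\rho m$. Let the $e_j$, $j\in T$, be independent centered circular Gaussians with arbitrary unknown variances. Then, with probability at least $1-c_3m^{-c_4}$,*
$$\|\hat x-x\|\le c_5\|f\|/\sigma_\delta(A).$$

Put $\gamma=1-\rho$, and let $\epsilon\le1/10$ be a small constant to be chosen later. We take $p=1-\epsilon$, $\tau=\epsilon/4$, $\omega=\gamma/4$ and budget $(1-\gamma/4)m$. Set $\mu=\epsilon\gamma/8$ and $\delta=1-\mu/16$. Then $n\le m-d+1\le\mu m/8$, and Lemma 1 applies with $\beta\ge1-\epsilon/16$.

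**Erasure rule.** Let $r=\Pi V^{-1/2}b_R$, so that $\|r\|=\|b\|_\Lambda$. Hit one row, choosing $i$ with probability proportional to $|r_i|^2$.

For the analysis we use continuous time, in which row $i$ is hit at rate $|r_i|^2$. We stop the accounting at a deterministic time $t_0$.

### 4.1 The cost of a single error

Fix $W$, a row $j\in T\setminus W$ and the other errors. Write $e_j=u_j\xi$, where $\xi$ has density $e^{-|\xi|^2}/\pi$, and put $w=u_j/\sqrt{v_j}$. In each state
$$r=a+w\xi\,\Pi_{\cdot j},\qquad r_j=w\Pi_{jj}(\xi-z),$$
where $a$ and $z$ depend only on the state.

Introduce a clock $s$ by $ds=w^2\Pi_{jj}^2\,dt$. In this clock, $j$ is hit at rate $|\xi-z|^2$. Let $s^*$ be the reading of the clock when $j$ is hit, the run halts, or time $t_0$ is reached, whichever comes first. Define
$$G_j=\int\big(\mathrm{Re}(\bar r_jw\xi)-|r_j|^2\big)dt=\int_0^{s^*}\Big(\frac{\mathrm{Re}\,\bar\xi(\xi-z)}{\Pi_{jj}}-|\xi-z|^2\Big)ds .$$
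Section 4.2 shows that this is the share of $j$ in the hits on rows outside $T$.

**Lemma 12.** *$E|G_j|^{5/4}\le C$ and $EG_j\le C\epsilon^{1/18}$.*

*Proof.* **The lifetime of $j$.** Condition on the hits and their times, up to a moment when $j$ is active. The likelihood of $\xi$ is $\exp(-\int\|r\|^2dt)$ times one factor $|a_i+w\xi\Pi_{ij}|^2$ for each hit. The coefficient of $|\xi|^2$ in $\|r\|^2$ is $w^2\Pi_{jj}$. So the posterior density of $\xi$ has the form
$$|g(\xi)|^2e^{-\lambda|\xi-z|^2},\qquad \lambda=1+\int\frac{ds}{\Pi_{jj}}\le\frac{1+s}{1-\epsilon},$$
with $g$ entire.

The powers $(\xi-z)^k$ are orthogonal for every radial weight. The density proportional to $|\xi-z|^{2k}e^{-\lambda|\xi-z|^2}$ has second moment $(k+1)/\lambda$ about $z$. Expanding $g$ in these powers shows that the posterior mean of $|\xi-z|^2$ is at least $1/\lambda$. Given the history, $j$ is thus hit at rate at least $(1-\epsilon)/(1+s)$. Consequently
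$$\Pr[s^*>s]\le(1+s)^{-9/10}. \tag{6}$$

**Moments.** Given $\xi$, the integrated rate $H=\int_0^{s^*}|\xi-z|^2ds$ is stochastically dominated by a standard exponential variable. Put $M=|\xi|\sqrt{s^*H}+H$. By (6), $\sqrt{s^*}$ has a bounded moment of order $3/2$, so Hölder's inequality gives $EM^{5/4}\le C$. By Cauchy–Schwarz, $|G_j|\le2M$. This proves the first claim.

For $s_0\ge1$, let
$$G'=\int_0^{\min(s^*,s_0)}\mathrm{Re}\,\bar z(\xi-z)\,ds .$$
Then $|G_j-G'|\le2\epsilon M+M1[s^*>s_0]$. By (6) and Hölder's inequality,
$$EG_j\le EG'+C\epsilon+Cs_0^{-1/6}. \tag{7}$$

**Removing adaptivity.** Let $P$ be the joint law of $\xi$ and the process up to clock $\min(s^*,s_0)$. Let $Q$ be the same, except that each row $i\ne j$ is hit at rate $|a_i|^2$. Since $\Pi$ is a projection,
$$\sum_{i\ne j}(|r_i|-|a_i|)^2dt\le|\xi|^2w^2\Pi_{jj}(1-\Pi_{jj})\,dt\le2\epsilon|\xi|^2ds .$$
By the likelihood formula for jump processes, the Hellinger affinity of the two laws, given $\xi$, is at least $\exp(-\epsilon s_0|\xi|^2)$. Hence $\int(\sqrt{dP}-\sqrt{dQ})^2\le2\epsilon s_0$.

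Under both laws, $|G'|\le|\xi|\sqrt{s_0H}+H$ has second moment at most $Cs_0$. Cauchy–Schwarz then gives
$$E_PG'\le E_QG'+Cs_0\sqrt\epsilon . \tag{8}$$

**The non-adaptive cost.** Under $Q$ we may generate the hits on the other rows first, independently of $\xi$. This fixes a function $z(s)$ on an interval $[0,s_1]$. Complete the square:
$$|\xi|^2+\int_0^s|\xi-z|^2=(1+s)|\xi-\zeta(s)|^2+D(s),\qquad \zeta(s)=\frac1{1+s}\int_0^sz .$$
The function $D(s)$ is the minimum over $\xi$ of the left side, so it is nondecreasing. Also $\zeta(0)=0$ and $\zeta'=(z-\zeta)/(1+s)$. Integrating over $\xi$, the conditional mean of $G'$ is
$$\int_0^{s_1}\frac{e^{-D}}{1+s}\mathrm{Re}\,\bar z(\zeta-z)\,ds\le\int_0^{s_1}\frac{e^{-D}}{1+s}\mathrm{Re}\,\bar\zeta(\zeta-z)\,ds=-\frac12\int_0^{s_1}e^{-D}\,d|\zeta|^2\le0 .$$
The last inequality is an integration by parts. Thus $E_QG'\le0$. Now take $s_0=\epsilon^{-1/3}$ in (7) and (8). □

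### 4.2 Putting it together

*Proof of Theorem 11.* Fix any $\alpha>\|f\|$. Choose $\eta>0$ with $\eta+2\sqrt\eta/\gamma\le1/8$, and set $t_0=\eta m/\alpha^2$.

Condition on $e$ and $W$. There are at most $m$ hits, so $E\int\|r\|^2dt\le m$. Also $\|r\|^2=\mathrm{Re}\,r^*V^{-1/2}(e+f)_R$. The expected number of hits outside $T$ up to time $t_0$ is therefore at most
$$\sum_jE[G_j\mid e]+\alpha E\int\|r\|\,dt\le\sum_jE[G_j\mid e]+\sqrt\eta\,m .$$
Halting requires more than $\gamma m/2$ such hits.

Since $\|r\|$ never increases, the probability of reaching $t_0$ without halting and with $\|r\|>\alpha/\eta$ is at most $m\eta^2/(t_0\alpha^2)=\eta$. So the run ends with $\|b\|_\Lambda>\alpha/\eta$ with probability at most
$$\frac18+\frac2{\gamma m}\sum_jE[G_j\mid e].$$

Choose $\epsilon$ small in terms of $\gamma$. By Lemma 12, Lemma 3 applies with $g_{W,j}=2E[G_j\mid e]/\gamma$. With the required probability, some run then has $\|b\|_\Lambda\le\alpha/\eta$.

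Apply Lemma 2 with $Z_0=(1-\mu)m$ and $a=\mu m/2$. We obtain $\hat x$ and a set $U$ of at least $\mu m/2$ rows with $\|(b-A\hat x)_U\|\le C_1\alpha$, where $C_1$ depends only on $\rho$.

It remains to show that $U$ contains many nearly correct rows. Let $T'=\{j\in T:u_j>B\alpha/\sqrt m\}$ for a large constant $B=B(\rho)$. Except with probability $e^{-\Omega(m)}$, we have $\|e_{T\setminus T'}\|\le2B\alpha$.

Consider a fixed $J\subseteq T'$ with $|J|\ge\mu m/4$. The projection of $b_J$ onto the complement of the range of $A_J$ is a shifted Gaussian. It has complex dimension $N\ge\mu m/8$ and covariance at least $B^2\alpha^2I/m$. Its norm is at most $C_1\alpha$ with probability at most $(C_1^2m/B^2)^N/N!$, which is below $4^{-m}$ for large $B$.

By a union bound over $J$, with high probability $|U\setminus T'|\ge\mu m/4>(1-\delta)m$. On these rows $A(\hat x-x)$ has norm at most $(C_1+1+2B)\alpha$. Hence $\|\hat x-x\|\le(C_1+1+2B)\alpha/\sigma$. Neither the decoder nor the probability bound depends on $\alpha$, so we may let $\alpha$ decrease to $\|f\|$. □

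## 5. COMPRESSED SENSING AND ERROR-CORRECTING CODES

Let $M$ be any complex matrix with $m$ columns, in which every set of fewer than $\delta m$ columns is independent. Given $Me$, choose any $b$ with $Mb=Me$, and let the columns of $A$ be an orthonormal basis of the kernel of $M$. Theorem 4 then recovers a signal $e$ with any fixed support of size at most $c_0\delta^4m/\kappa$ and independent $\kappa$-diffuse values. The columns of $M$ may be nearly parallel. Their conditioning affects only the running time, through its logarithm.

Theorem 4 also applies to finite alphabets. Take the $0/1$ generator matrix of any binary linear code of distance $\delta m$, and use it over the integers. After fewer than $\delta m$ rows are deleted, some $n\times n$ minor is still odd, so $\sigma_\delta(A)>0$. Encode two messages from $\{0,\dots,m\}^n$ side by side. Suppose that the channel selects any $c_0\delta^4m/5$ positions, and then adds an independent uniform pair from $\{-m,\dots,m\}^2$ at each. With high probability, both messages are recovered exactly in polynomial time. No decoder for the binary code is needed.

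## 6. CONCLUSIONS

The main open question is whether one real dimension suffices. On the line, the proof of Lemma 7 gives only a tail of $y^{-3/4}$. Even the non-adaptive tail $y^{-1}$ is not integrable, so a constant fraction of real errors would require a different way of accounting for erasures.

We have not optimized the dependence on $\delta$. It would be interesting to replace $\delta^4$ by $\delta/\log(1/\delta)$, the order that LP decoding attains for Gaussian matrices. Finally, our dense noise must be chosen before the error values, and we do not know whether the same accuracy is possible when it is chosen afterwards.
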